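\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\BD}{\mathcal{BD}}

\title{A Short Proof of the Bidiagonal Decomposition of Generalized Pascal Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delgado, Orera and Pe\~na found the bidiagonal decomposition of the generalized
triangular Pascal matrices. We prove their theorem, for all real values of the
parameters, by subtracting two polynomials that differ in one linear factor.
We also recover the characterization of total positivity for these matrices and
the decomposition of the nonsingular lattice path matrices.
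\end{abstract}

\section{Introduction}

A matrix is \emph{totally positive} (TP) when none of its minors is negative. A
nonsingular TP matrix is a product of nonnegative bidiagonal matrices
\cite{GP96}, and once the factors are known to high relative accuracy (HRA), the
algorithms of Koev \cite{K1,K2} give its eigenvalues, singular values and inverse
to HRA. Explicit formulas for the factors are therefore of practical interest.

Delgado, Orera and Pe\~na \cite{DOP} obtained such formulas for the generalized
Pascal matrices $P_{n,\lambda}[x]$ of Bayat and Teimoori \cite{BT}. The
multipliers are $x+(i-2j)\lambda$, except that some of them are replaced by zero
when $x=\pm k\lambda$ with $k\in\{0,\ldots,n-1\}$. Their proof carries out one
step of Neville elimination by a calculation with factorials and binomial
coefficients, recognizes the reduced matrix as a Pascal matrix with a shifted
parameter, and iterates. It then relies on the correspondence between Neville
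elimination and bidiagonal factorization.

A second route is contained in the earlier work of Galvin and Pacurar \cite{GaP},
continued in \cite{GZ}. Lemma 3.5 of \cite{GaP} gives a planar network for the
change of basis between any two Newton bases, and its weights specialize to
$x+(i-2j)\lambda$. It is proved through a summation formula for the entries, a
symmetry of that formula and an enumeration of paths. Coinciding nodes are then
handled by a pivoting operation on the network.

In the proof given here, the multiplier $x+(i-2j)\lambda$ is the difference of
two linear factors of a polynomial. This one subtraction gives the factorization
directly, with no calculation on the entries of reduced matrices and no
enumeration of paths. In each exceptional case, two runs of linear factors join
into a single run, and the same identity applies. The proof needs only
Vandermonde's convolution and a lemma that rewrites a triangular recurrence as a
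matrix product. Each of them is proved below in a few lines.

The formulas are those of \cite{DOP}, and the tools are classical. Passing from
one Newton basis to another one node at a time is the idea of Horner's method
(see Section 6 of \cite{dB}), and Lemma \ref{lem:tri} is an algebraic form of the
usual link between bidiagonal products and planar networks (see \cite{FZ}).
Factorizations of other change of basis matrices are surveyed in \cite{KMPRR}.
The contribution of this note is the short derivation, including the
exceptional cases.

Section 2 contains the definitions and auxiliary results. Section 3 proves the
main theorem and applies it to total positivity and to lattice path matrices.
Section 4 gives the conclusions.

\section{Auxiliary results and basic definitions}

All matrices are real and of order $n+1$, with $n\ge1$. Given numbers $m_{ij}$,
$1\le j<i\le n+1$, let $F_1,\ldots,F_n$ be the lower bidiagonal matrices with
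unit diagonal and
\begin{equation}\label{eq:F}
(F_r)_{i,i-1}=\begin{cases} m_{i,i-r}, & i>r,\\ 0, & i\le r.\end{cases}
\end{equation}
Let $G_1^T,\ldots,G_n^T$ be formed in the same way from numbers
$\widetilde m_{ij}$. A \emph{bidiagonal decomposition} of a nonsingular matrix
$A$ is a factorization
\begin{equation}\label{eq:BD}
A=F_n\cdots F_1\,D\,G_1\cdots G_n,\qquad D=\operatorname{diag}(d_1,\ldots,d_{n+1}),
\end{equation}
in which, for all $h>i>j$,
\begin{equation}\label{eq:zero}
m_{ij}=0\Rightarrow m_{hj}=0,\qquad
\widetilde m_{ij}=0\Rightarrow \widetilde m_{hj}=0.
\end{equation}
No sign condition is imposed. As in \cite{K1}, the decomposition is stored in the
matrix $\BD(A)$ whose $(i,j)$ entry is $m_{ij}$ for $i>j$, $d_i$ for $i=j$, and
$\widetilde m_{ji}$ for $i<j$.

\begin{lem}\label{lem:tri}
Let $f_{ij}$, $1\le j\le i\le n+1$, be elements of a real vector space such that
\begin{equation}\label{eq:rec}
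f_{ij}=f_{i,j+1}+m_{ij}f_{i-1,j},\qquad 1\le j<i\le n+1.
\end{equation}
Then
$(f_{11},f_{21},\ldots,f_{n+1,1})^T
=F_n\cdots F_1\,(f_{11},f_{22},\ldots,f_{n+1,n+1})^T$.
\end{lem}

\begin{proof}
Let $v_r$ be the column whose $i$th entry is $f_{i,\max(i-r,1)}$. Then
$v_r=F_rv_{r-1}$: for $i\le r$ both sides have $i$th entry $f_{i1}$, and for
$i>r$ the equality of the $i$th entries is \eqref{eq:rec} with $j=i-r$. Hence
$v_n=F_n\cdots F_1v_0$.
\end{proof}

The $j$th step of \emph{Neville elimination} subtracts from each row $i>j$,
simultaneously, the multiple of row $i-1$ that annihilates the entry $(i,j)$.
The multiplier is taken to be zero if that entry is already zero. The next fact
is standard (cf.\ \cite{GP96}). It is not needed to obtain the factorizations. We
include it to confirm that $\BD(A)$ is well defined and agrees with the output of
Neville elimination, whether or not $A$ is TP.

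\begin{prop}\label{prop:unique}
Suppose that a nonsingular matrix $A$ satisfies \eqref{eq:BD} and
\eqref{eq:zero}. Then the Neville elimination of $A$ needs no row exchanges, and
has multipliers $m_{ij}$ and diagonal pivots $d_j$. The $\widetilde m_{ij}$ are
the multipliers for $A^T$. In particular, the decomposition is unique.
\end{prop}

\begin{proof}
Let $f_{ii}$ be the $i$th row of $DG_1\cdots G_n$ and define the other $f_{ij}$
by \eqref{eq:rec}. By Lemma \ref{lem:tri}, the $f_{i1}$ are the rows of $A$. By
induction on $i-j$, the row $f_{ij}$ begins with $j-1$ zeros, followed by
$d_jm_{j+1,j}\cdots m_{ij}$. By \eqref{eq:zero}, for $i>j$ this number vanishes
exactly when $m_{ij}=0$, and for fixed $j$ the vanishing ones come last. So
$f_{i,j+1}=f_{ij}-m_{ij}f_{i-1,j}$ is the $j$th step of Neville elimination. The
same argument applies to $A^T$.
\end{proof}

For $\lambda\in\mathbb R$, write $u^{r|\lambda}=u(u+\lambda)\cdots(u+(r-1)\lambda)$,
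with $u^{0|\lambda}=1$.

\begin{defn}[see \cite{BT}]
For $x,\lambda\in\mathbb R$, the \emph{generalized Pascal matrix}
$P_{n,\lambda}[x]$ is the lower triangular matrix with entries
\[
(P_{n,\lambda}[x])_{ij}=\binom{i-1}{j-1}x^{(i-j)|\lambda},\qquad 1\le j\le i\le n+1.
\]
\end{defn}

Let $t$ be an indeterminate and put
$b(t)=(1,t^{1|\lambda},\ldots,t^{n|\lambda})^T$. The entries of $b(t)$ have
distinct degrees, so they are linearly independent.

\begin{lem}[Vandermonde's convolution]\label{lem:van}
$P_{n,\lambda}[x]\,b(t)=b(t+x)$.
\end{lem}

\begin{proof}
The claim is that
$(t+x)^{r|\lambda}=\sum_{s=0}^r\binom rs x^{(r-s)|\lambda}t^{s|\lambda}$, which is
clear for $r=0$. To pass from $r$ to $r+1$, multiply the term of index $s$ by
$t+x+r\lambda=(x+(r-s)\lambda)+(t+s\lambda)$ and use Pascal's rule.
\end{proof}

\section{Bidiagonal decomposition of generalized Pascal matrices}

\subsection{Generalized triangular Pascal matrices}

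The following is the main theorem of \cite{DOP}.

\begin{thm}\label{thm:main}
Let $x,\lambda\in\mathbb R$. Then $P_{n,\lambda}[x]$ has a bidiagonal
decomposition with $D=G_1=\cdots=G_n=I$ and with the following multipliers
$m_{ij}$, $1\le j<i\le n+1$.
\begin{itemize}
\item[i)] If $x\ne k\lambda$ for every integer $k$ with $|k|\le n-1$, then
\[
m_{ij}=x+(i-2j)\lambda .
\]
\item[ii)] If $x=k\lambda$ with $k\in\{0,\ldots,n-1\}$, then
\[
m_{ij}=\begin{cases}x+(i-2j)\lambda, & j\le k,\\ 0, & j>k.\end{cases}
\]
\item[iii)] If $x=-k\lambda$ with $k\in\{0,\ldots,n-1\}$, then
\[
m_{ij}=\begin{cases}x+(i-2j)\lambda, & i-j\le k,\\ 0, & i-j>k.\end{cases}
\]
\end{itemize}
\end{thm}

\begin{proof}
By Lemma \ref{lem:van} and linear independence, $P_{n,\lambda}[x]=F_n\cdots F_1$
is equivalent to $b(t+x)=F_n\cdots F_1b(t)$. By Lemma \ref{lem:tri}, it suffices
to find a solution of \eqref{eq:rec} in which $f_{i1}$ and $f_{ii}$ are the $i$th
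entries of $b(t+x)$ and $b(t)$. The polynomials
\[
f_{ij}=(t+x)^{(i-j)|\lambda}\;t^{(j-1)|\lambda}
\]
have these boundary values, and for $j<i$,
\[
f_{ij}=\bigl(t+x+(i-j-1)\lambda\bigr)f_{i-1,j},\qquad
f_{i,j+1}=\bigl(t+(j-1)\lambda\bigr)f_{i-1,j}.
\]
Subtracting, we get
\begin{equation}\label{eq:key}
f_{ij}-f_{i,j+1}=\bigl(x+(i-2j)\lambda\bigr)f_{i-1,j},
\end{equation}
which gives the factorization in i).

If $x=k\lambda$ and $i>k$, then
$f_{i,k+1}=t^{k|\lambda}(t+k\lambda)^{(i-k-1)|\lambda}=f_{ii}$. So replacing
$f_{ij}$ by $f_{ii}$ for all $j>k$ changes neither the boundary values nor the
equations \eqref{eq:key} with $j\le k$. For $j>k$ we now have $f_{ij}=f_{i,j+1}$,
which is \eqref{eq:rec} with $m_{ij}=0$. This gives the factorization in ii).

If $x=-k\lambda$ and $i>k$, then
$f_{i,i-k}=(t-k\lambda)^{k|\lambda}t^{(i-k-1)|\lambda}=f_{i1}$. So replacing
$f_{ij}$ by $f_{i1}$ for all $i-j\ge k$ changes neither the boundary values nor
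the equations \eqref{eq:key} with $i-j\le k$. For $i-j>k$ we now have
$f_{ij}=f_{i,j+1}$. This gives the factorization in iii).

It remains to check \eqref{eq:zero}. If $\lambda=0$, every $m_{ij}$ equals $x$.
If $\lambda\ne0$, then $x+(i-2j)\lambda$ is nonzero wherever it is used, because
$|i-2j|\le n-1$ in i), $k+i-2j>0$ in ii), and $-k+i-2j<0$ in iii). In all cases
the zeros of each column come last.
\end{proof}

\begin{rem}
The subtraction does not depend on the nodes being equally spaced. For real
$a_1,\ldots,a_n$ and $e_1,\ldots,e_n$, the polynomials
\[
f_{ij}=(t-e_1)\cdots(t-e_{i-j})\,(t-a_1)\cdots(t-a_{j-1})
\]
satisfy \eqref{eq:rec} with $m_{ij}=a_j-e_{i-j}$. Hence the matrix that expresses
the $f_{i1}$ in terms of the $f_{jj}$ is $F_n\cdots F_1$, although
\eqref{eq:zero} may fail if some $a_p$ equals some $e_q$. This is Lemma 3.5 of
\cite{GaP} in matrix form.
\end{rem}

The characterization of total positivity in \cite{DOP} follows. For the necessity
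we look only at signs of entries, in the spirit of Theorem 1.2 of \cite{GaP}.

\begin{cor}\label{cor:TP}
The matrix $P_{n,\lambda}[x]$ is TP if and only if $x\ge(n-1)|\lambda|$ or
$x=k|\lambda|$ for some $k\in\{0,\ldots,n-1\}$.
\end{cor}

\begin{proof}
If $x>(n-1)|\lambda|$ or $x=k|\lambda|$, the last paragraph of the proof of
Theorem \ref{thm:main} shows that all $m_{ij}\ge0$. Nonnegative bidiagonal
matrices are TP, and so are their products, by the Cauchy--Binet formula.

Conversely, let $P_{n,\lambda}[x]$ be TP and let $1\le r\le n$. Its $(r+1,1)$
entry is $x^{r|\lambda}$. Its determinant is $1$ and, by Lemma \ref{lem:van}, its
inverse is $P_{n,\lambda}[-x]$. By Cramer's rule,
$(-1)^r(-x)^{r|\lambda}=x^{r|-\lambda}$ is therefore one of its minors. For either
sign of $\lambda$ we obtain
\[
x(x-|\lambda|)\cdots(x-(r-1)|\lambda|)\ge0,\qquad r=1,\ldots,n.
\]
So either one of the factors $x-k|\lambda|$, $0\le k\le n-1$, vanishes, or all of
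them are positive.
\end{proof}

\subsection{Lattice path matrices}

For $\alpha,\beta,\gamma\in\mathbb R$, the \emph{lattice path matrix}
$Lp_n(\alpha,\beta,\gamma)=(k_{ij})$ is defined by $k_{1j}=\alpha^{j-1}$,
$k_{i1}=\beta^{i-1}$ and
\[
k_{ij}=\alpha k_{i,j-1}+\beta k_{i-1,j}+\gamma k_{i-1,j-1},\qquad i,j\ge2.
\]
In \cite{DOP} its bidiagonal decomposition is deduced from Theorem \ref{thm:main}
and a triangular factorization due to Kim \cite{Kim}. We follow that deduction,
and obtain the triangular factorization from the classical generating function.

\begin{thm}\label{thm:lattice}
If $\delta=\alpha\beta+\gamma\ne0$, then
\[
\bigl(\BD(Lp_n(\alpha,\beta,\gamma))\bigr)_{ij}=
\begin{cases}
\delta^{\,i-1}, & i=j,\\
\beta, & i>j,\\
\alpha, & i<j.
\end{cases}
\]
\end{thm}

\begin{proof}
Define $k_{ij}$ by the same rules for all $i,j\ge1$, and consider the formal
series $K=\sum k_{ij}y^{i-1}z^{j-1}$. The rules say that
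$(1-\beta y-\alpha z-\gamma yz)K=1$. Hence
\[
K=\frac1{(1-\beta y)(1-\alpha z)-\delta yz}
=\sum_{r\ge0}\frac{y^r}{(1-\beta y)^{r+1}}\;\delta^r\;\frac{z^r}{(1-\alpha z)^{r+1}}.
\]
For $r<i$, the coefficient of $y^{i-1}$ in $y^r/(1-\beta y)^{r+1}$ is
$\binom{i-1}{r}\beta^{i-1-r}$, and for $r\ge i$ it is zero. Comparing
coefficients gives
\[
Lp_n(\alpha,\beta,\gamma)
=P_{n,0}[\beta]\;\operatorname{diag}(1,\delta,\ldots,\delta^n)\;P_{n,0}[\alpha]^T.
\]
By Theorem \ref{thm:main}, all multipliers of $P_{n,0}[\beta]$ equal $\beta$ and
all those of $P_{n,0}[\alpha]$ equal $\alpha$.
\end{proof}

\begin{rem}
In the arXiv version of \cite{DOP}, this formula is printed with $\alpha$ and
$\beta$ interchanged, which gives the decomposition of the transpose. With the
definition above, which is the one used there, $m_{21}=k_{21}/k_{11}=\beta$. The
conditions given in \cite{DOP} for strict total positivity and for HRA are
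symmetric in $\alpha$ and $\beta$, so they are not affected.
\end{rem}

\section{Conclusions}

The matrix $P_{n,\lambda}[x]$ turns the factorial polynomials in $t$ into the
factorial polynomials in $t+x$. Making this change one linear factor at a time
produces its bidiagonal decomposition, and each multiplier is the difference
between the factor put in and the factor taken out. The zero multipliers of the
exceptional cases record exchanges that can be skipped. The characterization of
total positivity and the decomposition of the nonsingular lattice path matrices
are short consequences.

\begin{thebibliography}{99}

\bibitem{BT} M. Bayat, H. Teimoori: The linear algebra of the generalized Pascal
functional matrix. Linear Algebra Appl. 295, 81--89 (1999).

\bibitem{dB} C. de Boor: Divided differences. Surv. Approx. Theory 1, 46--69
(2005). arXiv:math/0502036.

\bibitem{DOP} J. Delgado, H. Orera, J.~M. Pe\~na: Accurate bidiagonal
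decomposition and computations with generalized Pascal matrices. J. Comput. Appl.
Math. 391, 113443 (2021). arXiv:2501.11987.

\bibitem{FZ} S. Fomin, A. Zelevinsky: Total positivity: tests and
parametrizations. Math. Intelligencer 22, 23--33 (2000).

\bibitem{GaP} D. Galvin, A. Pacurar: Total non-negativity of some combinatorial
matrices. J. Combin. Theory Ser. A 172, 105179 (2020). Results are numbered as in
arXiv:1807.08658.

\bibitem{GZ} D. Galvin, Y. Zhang: Totally non-negativity of a family of
change-of-basis matrices. arXiv:2208.12375 (2022).

\bibitem{GP96} M. Gasca, J.~M. Pe\~na: On factorizations of totally positive
matrices. In: Total Positivity and Its Applications (M. Gasca, C.~A. Micchelli,
eds.), Kluwer, Dordrecht, 109--130 (1996).

\bibitem{KMPRR} Y. Khiar, E. Mainar, J.~M. Pe\~na, E. Royo-Amondarain, B. Rubio:
On the accurate basis conversion of univariate polynomials. SeMA J. (2025).
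doi:10.1007/s40324-025-00392-w.

\bibitem{Kim} I.-P. Kim: LDU decomposition of an extension matrix of the Pascal
matrix. Linear Algebra Appl. 434, 2187--2196 (2011).

\bibitem{K1} P. Koev: Accurate eigenvalues and SVDs of totally nonnegative
matrices. SIAM J. Matrix Anal. Appl. 27, 1--23 (2005).

\bibitem{K2} P. Koev: Accurate computations with totally nonnegative matrices.
SIAM J. Matrix Anal. Appl. 29, 731--751 (2007).

\end{thebibliography}
\end{document}
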